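# A Short Proof of Logarithmic Regret for Instrument-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an instrument-armed bandit (IAB), pulling an arm recommends a treatment, and the subject may take another. Kallus (2017) proposed two algorithms for this problem, based on two-stage least squares (2SLS), and gave logarithmic bounds on their regret among compliers. We give a short proof of both bounds that uses no concentration inequality beyond the scalar Chernoff–Hoeffding bound. Both follow from one observation: on every sample path, a single integrable random variable controls all mistakes of the greedy choice. We keep the algorithms, the model assumptions, and the numerical constants, and we correct one exponent in the tuning condition, showing that the theorems are false without a correction. The argument also closes gaps in the original proof concerning adaptive sampling and confounded noise.

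# 1 Introduction

A clinical trial controls which treatment a patient is offered, but the patient controls which treatment is taken. When that decision is related to the outcome, comparing average outcomes across offers, or across treatments taken, can point to the wrong treatment. Kallus [6] modeled such trials as IABs. His main results, Thms. 7 and 8 of [6], state that a 2SLS estimate combined with a logarithmic amount of forced exploration gives logarithmic regret on the subjects who comply.

The proof in [6] goes through four concentration lemmas. It bounds the error in the estimated compliance matrix by Rademacher complexity, derives a tail bound for the inverse matrix, bounds the reward residuals, and balances these errors against each other. The Rademacher step is described there as critical, because Hoeffding's inequality with a union bound gives the wrong dependence on the number of arms.

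We show that Hoeffding's inequality is enough. We summarize the entire error history of each arm by one number with an exponential tail, and we *add* these numbers over the arms. Since they are independent, the number of summands affects only the additive constant in the regret. The result is one pathwise inequality, from which each regret bound follows in a few lines. No empirical process theory, tail bound for a random inverse, or conditioning on the arms pulled is needed.

# 2 The Instrument-Armed Bandit Problem

There are $m$ arms and $m$ treatments, both indexed by $[m]=\{1,\dots,m\}$. A unit consists of a compliance type $\chi:[m]\to[m]$ and integrable potential rewards $Y(1),\dots,Y(m)$, which may depend on $\chi$ and on each other.

> **The IAB protocol.** In round $t=1,2,\dots$
> 1. a fresh independent copy $(\chi_t,Y_t(1),\dots,Y_t(m))$ of the unit arrives, unobserved;
> 2. the algorithm selects $Z_t\in[m]$;
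> 3. it observes the treatment $X_t=\chi_t(Z_t)$ and the reward $Y_t=Y_t(X_t)$.

Write
$$\mu_x=\mathbb E\,Y(x),\qquad \Delta_x=\max_{x'}\mu_{x'}-\mu_x,\qquad \mathcal X^*=\{x:\Delta_x=0\},\qquad P_{zx}=\mathbb P(\chi(z)=x).$$
Compliers are the units whose type is the identity map $\iota$. Let $p_\iota=\mathbb P(\chi=\iota)$, and let $x^*_\iota$ maximize $\mathbb E[\mathbb I[\chi=\iota]Y(x)]$. The *compliers' regret* is
$$\mathrm{CRegret}(T)=\sum_{t=1}^T\mathbb I[\chi_t=\iota]\,(Y_t(x_\iota^*)-Y_t).$$

## 2.1 Background and Related Literature

Bandits with observed noncompliance were studied by Della Penna et al. [3] before [6], and by Stirn and Jebara [9] afterwards. Finite-sample analyses of instrumental variable estimators in other sequential problems appear in Ngo et al. [8], Della Vecchia and Basu [4], and Zhao et al. [10]. The closest later work is Della Penna [2], who analyzes the same plug-in estimator using multinomial $\ell_1$ concentration and Hoeffding's inequality. That analysis concerns identification with bounded rewards under uniform exploration. We know of no proof of the regret bounds considered here other than the one in [6].

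Several ingredients of our argument are borrowed. From [6] we keep the fact that the residuals have mean zero, the expression of the estimation error through those residuals, the perturbation of the least singular value, and the treatment of exploratory pulls, including the product formula for their moment generating function. A union bound over sample sizes is used in the $\epsilon$-greedy analysis of Auer et al. [1]. Drawing each arm's observations in advance, and recording an arm's worst deviation in one random variable, are standard devices [7, Sec. 4.6 and Chs. 8–9]. What we add is the way the arms' deviations are combined (Lemma 2) and an elementary bound on the confounded residual (Lemma 1).

# 3 IAB Algorithms and Their Regret

The assumptions are those of [6].

**Assumption 1** (Homogeneity). $\mathbb E[Y(x)-Y(x')\mid\chi]=\mu_x-\mu_{x'}$ for all $x,x'$.

**Assumption 2** (Identifiability). The least singular value $\sigma$ of $P$ is positive.

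**Assumption 3** (Subgaussian Rewards). For some $\psi>0$, we have $\mathbb E e^{\lambda(Y(x)-\mu_x)}\le e^{\psi\lambda^2}$ for all $x\in[m]$ and $\lambda\in\mathbb R$.

Let $n_z^{(t)}$ count the pulls of arm $z$ in the first $t$ rounds. Since $Z_t$ is independent of unit $t$, Asm. 1 gives
$$\mathbb E\,\mathrm{CRegret}(T)=p_\iota\sum_{z=1}^m\Delta_z\,\mathbb E\, n_z^{(T)}.\tag{1}$$
This vanishes if every treatment is optimal. We therefore assume that some treatment is not, and set
$$\delta=\min_{x\notin\mathcal X^*}\Delta_x,\qquad \alpha^*=\sigma^2\min\left\{\frac1{8m},\ \frac{\delta^2}{16m\psi}\right\}.$$

Among the pulls of $z$ in the first $t$ rounds, let $\hat P^{(t)}_{zx}$ be the fraction that resulted in treatment $x$, and let $\bar Y_z^{(t)}$ be the average reward. The 2SLS estimate and the greedy choice are
$$\hat\mu^{(t)}=(\hat P^{(t)})^{-1}\bar Y^{(t)},\qquad \hat z^{(t)}\in\operatorname{argmax}_z\hat\mu_z^{(t-1)}.$$
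When the estimate is undefined, $\hat z^{(t)}$ may be chosen by any rule based on past data.

> **2SLS-$\epsilon$-decay($\alpha$).** In round $t$, explore with probability $\min\{1,m/(\alpha t)\}$ by drawing an arm uniformly. If not exploring, pull $\hat z^{(t)}$.

> **2SLS-fixed-schedule($\alpha$).** In round $t$, explore if $\min_z n_z^{(t-1)}<\log(t)/\alpha$ by choosing a least-pulled arm. If not exploring, pull $\hat z^{(t)}$.

In both theorems, $C$ depends on the instance and on $\alpha$, but not on $T$.

**Theorem 1** (cf. [6, Thm. 7]). *Under Asms. 1–3, if $0<2\alpha\le\alpha^*$, then 2SLS-$\epsilon$-decay($\alpha$) satisfies, for all $T\ge1$,*
$$\mathbb E\,\mathrm{CRegret}(T)\le p_\iota\sum_{x=1}^m\Delta_x\log(T)/\alpha+C.$$

**Theorem 2** (cf. [6, Thm. 8]). *Under Asms. 1–3, if $0<\alpha<\alpha^*$, then 2SLS-fixed-schedule($\alpha$) satisfies, for all $T\ge1$,*
$$\mathbb E\,\mathrm{CRegret}(T)\le p_\iota\sum_{x=1}^m\Delta_x\log(T)/\alpha+C.$$

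The proofs follow Sec. 4.

## 3.1 Comparison with the Original Statements

We have omitted the hypothesis $\alpha\le1/2$ of [6, Thm. 7] because it is automatic: $P$ fixes the all-ones vector, so $\sigma\le1$ and $\alpha^*\le1/8$.

The only other difference is that the tuning conditions in [6] are printed with $\psi^2$ where $\alpha^*$ has $\psi$. For $\psi\ge1$, our theorems contain the printed ones. For $\psi<1$, the printed ones are false in general, as the next example shows. The square appears to be a misprint: it makes the condition depend on the units of reward, and the lemmas of [6] use $\psi$.

**Example 1.** Let $m=2$, $p_\iota=1$, and $q=1/200$. Let $Y(1)$ equal $q$ with probability $q$ and $0$ otherwise, and let $Y(2)=q^2/2$. Then $\sigma=1$, $\delta=q^2/2$, and Asms. 1–3 hold with $\psi=q^2/8$. The threshold computed with $\psi^2$ is $\min\{1/16,1/2\}$, so $\alpha=1/32$ meets both printed conditions. Nevertheless, both algorithms have expected regret $\Omega(T^{2/3})$. We verify this after the main proofs.

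Even with the exponent corrected, the argument in [6] leaves three gaps, all of which our proof avoids. First, its proof of Thm. 8 needs $\alpha<\sigma^2\delta^2/(8m(\delta+\sqrt{2\psi})^2)$, a threshold smaller than $\alpha^*$ by a factor of up to four. Second, it treats observations as independent draws after conditioning on $Z_1,\dots,Z_t$, although later pulls depend on earlier observations. Third, its Lemma 3 applies Asm. 3 conditionally on the treatment taken, which confounding does not allow.

**Example 2.** Let $m=2$, and let $(\chi(1),\chi(2))$ be $(1,2)$ or $(2,2)$ with equal probability. For an independent uniform sign $S$, put $Y(x)=\mu_x+S\,\mathbb I[\chi(1)=x]$. Asms. 1–3 hold with $\psi=1/4$, since $\mathbb E e^{\lambda(Y(x)-\mu_x)}=\cosh^2(\lambda/2)\le e^{\lambda^2/4}$. However, the residual $Y(\chi(1))-\mu_{\chi(1)}$ equals $S$. It has variance $1$, so its subgaussian constant is at least $1/2=m\psi$.

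# 4 Conclusion

Both regret bounds follow from scalar tail estimates and the independence of the arms' observation sequences. The key inequality, Lemma 2, makes no reference to how arms are chosen, so it also applies to other exploration schedules. For the fixed schedule it shows somewhat more than the regret bound: the time of the last greedy mistake has finite expectation. We have not tried to optimize the additive constant $C$, which [6] also leaves unspecified.

# Proofs of Regret Bounds

We use the Chernoff–Hoeffding bound [5; 7, Ch. 5] in the following form. If $\bar V$ is the average of $k$ independent copies of $V$, and $\mathbb E e^{\lambda V}\le e^{c\lambda^2}$ for all real $\lambda$, then
$$\mathbb P(\bar V^2>4cu)\le2e^{-ku}\qquad(u>0).\tag{2}$$
A mean-zero variable confined to an interval of length $\ell$ meets the hypothesis with $c=\ell^2/8$.

**Lemma 1.** *For each arm $z$, the residual $R=Y(\chi(z))-\mu_{\chi(z)}$ satisfies $\mathbb E e^{\lambda R}\le e^{m\psi\lambda^2}$ for all real $\lambda$.*

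*Proof.* Put $W_x=Y(x)-\mu_x$. By Asm. 1, $\mathbb E[W_x\mid\chi]$ does not depend on $x$, so $\mathbb ER=\mathbb EW_1=0$. The function $f(y)=e^y-1-y$ is nonnegative, and $R$ always equals one of the $W_x$. Hence
$$\mathbb Ee^{\lambda R}=1+\mathbb Ef(\lambda R)\le1+\sum_{x=1}^m\mathbb Ef(\lambda W_x)\le1+m(e^{\psi\lambda^2}-1)\le e^{m\psi\lambda^2},$$
where the last step is Bernoulli's inequality. $\square$

For each arm $z$, draw in advance a *stack* $(X_{z,i},Y_{z,i})_{i\ge1}$ of independent copies of $(\chi(z),Y(\chi(z)))$. Take the stacks independent of each other and of the algorithm's randomization, and let the $i$th pull of $z$ return the $i$th entry of its stack. This leaves the law of the observed process unchanged, so we may compute the right side of (1) in this model. Write $N_t=\min_zn_z^{(t-1)}$.

**Lemma 2.** *For each $\rho\in(0,\alpha^*)$ there is a random variable $K$, depending only on the stacks, such that $\mathbb EK<\infty$ and, however the arms are chosen,*
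$$\mathbb I[\hat z^{(t)}\notin\mathcal X^*]\le Ke^{-\rho N_t}\qquad\text{for all }t\ge1.$$

*Proof.* Measure the error in the first $k$ entries of stack $z$ by
$$D_z(k)=\max\left\{2\max_x\Big(\frac1k\sum_{i=1}^k\mathbb I[X_{z,i}=x]-P_{zx}\Big)^2,\ \ \frac1{4m\psi}\Big(\frac1k\sum_{i=1}^k(Y_{z,i}-\mu_{X_{z,i}})\Big)^2\right\}.$$
By (2) and Lemma 1, $\mathbb P(D_z(k)>u)\le2(m+1)e^{-ku}$. Let $\theta=\sqrt{\rho/\alpha^*}<1$ and $\eta=(1-\theta)\alpha^*/m$, and define
$$L_z=\sup_{k\ge1}\,k\,(D_z(k)-\eta)_+,\qquad K=e^{\theta(L_1+\dots+L_m)}\ge1.$$
For $u\ge0$,
$$\mathbb P(L_z>u)\le\sum_{k\ge1}\mathbb P\big(D_z(k)>\eta+u/k\big)\le\frac{2(m+1)}{e^\eta-1}\,e^{-u}.$$
Since $\theta<1$, each $e^{\theta L_z}$ is integrable. The $L_z$ are independent, so $\mathbb EK<\infty$.

It remains to show that $\hat z^{(t)}\in\mathcal X^*$ whenever $K<e^{\rho N_t}$. In that case $N_t\ge1$ and $\sum_zL_z<\rho N_t/\theta=\theta\alpha^*N_t$. Dropping the superscript $(t-1)$, we obtain
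$$\sum_zD_z(n_z)\le\sum_z\Big(\eta+\frac{L_z}{n_z}\Big)\le m\eta+\theta\alpha^*=\alpha^*.$$
Coordinate $z$ of $\bar Y-\hat P\mu$ is the average residual appearing in $D_z(n_z)$. Therefore, in the Frobenius and Euclidean norms,
$$\|\hat P-P\|_F^2\le\frac{m\alpha^*}2\le\frac{\sigma^2}{16},\qquad \|\bar Y-\hat P\mu\|_2^2\le4m\psi\alpha^*\le\frac{\sigma^2\delta^2}4.$$
The first bound gives $\|\hat Pv\|_2\ge\frac34\sigma\|v\|_2$ for all $v$, so $\hat P$ is invertible. Since $\hat P(\hat\mu-\mu)=\bar Y-\hat P\mu$, the second gives $\|\hat\mu-\mu\|_2\le\frac23\delta$. Thus, for $x^*\in\mathcal X^*$ and $x\notin\mathcal X^*$,
$$\hat\mu_{x^*}-\hat\mu_x\ge\delta-\sqrt2\,\|\hat\mu-\mu\|_2\ge\Big(1-\frac{2\sqrt2}3\Big)\delta>0.\qquad\square$$

*Proof of Thm. 1.* Let $U_s$ be the arm explored in round $s$, with $U_s=0$ if the round is greedy. The $U_s$ are independent of each other and of the stacks, and for each arm $z$,
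$$\mathbb P(U_s=z)=q_s:=\min\{1/m,\,1/(\alpha s)\}.$$
So each arm receives $\sum_{s\le T}q_s=\log(T)/\alpha+O(1)$ exploratory pulls in expectation. By (1), it suffices to show that $\sum_t\mathbb P(\hat z^{(t)}\notin\mathcal X^*)<\infty$.

Apply Lemma 2 with $\rho=3\alpha/2<\alpha^*$. As $\rho<1/2$, we have $\beta:=1-e^{-\rho}\ge\rho/(1+\rho)>\alpha$. Using $n_z^{(t-1)}\ge\sum_{s<t}\mathbb I[U_s=z]$ and independence,
$$\mathbb P(\hat z^{(t)}\notin\mathcal X^*)\le\sum_{z=1}^m\mathbb E\Big[Ke^{-\rho\sum_{s<t}\mathbb I[U_s=z]}\Big]=m\,\mathbb E[K]\prod_{s<t}(1-\beta q_s).$$
The product is at most $e^{-\beta\sum_{s<t}q_s}=O(t^{-\beta/\alpha})$, which is summable. $\square$

*Proof of Thm. 2.* Up to round $T$, an arm is explored only while it has fewer than $\log(T)/\alpha$ pulls, so it is explored at most $1+\log(T)/\alpha$ times. Apply Lemma 2 with $\rho=\alpha$. In a greedy round $t$ we have $e^{\alpha N_t}\ge t$, so a suboptimal greedy pull requires $t\le K$. There are therefore at most $K$ such pulls, and (1) gives the claim with $C=p_\iota(1+\mathbb EK)\sum_x\Delta_x$. $\square$

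# Proof of the Claim in Ex. 1

Let $T$ be large and put $k=\lceil1+64\log T\rceil$. Let $A$ be the event that the first $k$ rewards in stack 1 are zero. Since $-64\log(1-q)<1/3$, we have $\mathbb P(A)=(1-q)^k=\Omega(T^{-1/3})$. On $A$, the greedy choice is the suboptimal arm 2 whenever both arms have been pulled and arm 1 has at most $k$ pulls.

Under the fixed schedule, every greedy round after round 1 occurs with both arms already pulled. Up to round $T$, arm 1 is explored only while it has fewer than $32\log T$ pulls. By induction on the round, $n_1^{(T)}\le k$ on $A$.

Under $\epsilon$-decay, let $B$ be the event that $U_1=1$, $U_2=2$, and at most $64\log T$ of $U_3,\dots,U_T$ equal 1. It is independent of $A$. Since $q_1=q_2=1/2$ and $\sum_{s=3}^Tq_s\le32\log T$, Markov's inequality gives $\mathbb P(B)\ge1/8$. The same induction gives $n_1^{(T)}\le k$ on $A\cap B$.

In both cases, (1) shows that the expected regret is at least $\delta(T-k)\mathbb P(A)/8=\Omega(T^{2/3})$. $\square$
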